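# RANDOM RESTARTS OF THE NEWTON FLOW ON SMOOTH GAUSSIAN SYSTEMS: HOW DIMENSION ENTERS THE TRADE-OFF WITH SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many random restarts are needed to find every solution of $q$ stochastic equations when the error is averaged over problem instances. Instances and simulation noise are smooth stationary Gaussian fields on the $q$-dimensional torus, and the solver is the continuous Newton method. We prove that $r$ uniform restarts miss a solution with probability of exact order $r^{-\kappa}$, where $\kappa=\min\{(q+9)/(3q-1),\,6/q\}$. No starting design chosen in advance improves this order. The two terms come from different singularities, and the second takes over at $q=9$. With sample size $m$, the expected matching distance to the true solution set has exact order $m^{-1/2}+r^{-\kappa}$. For $q\ge9$, the canonical rate therefore requires order $m^{q/12}$ restarts. We bracket the corresponding Hausdorff exponent within a factor $6/5$. Finally, a solver that treats the equations one at a time needs only $O(m^{1/2})$ restarts in every fixed dimension.

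## 1 INTRODUCTION

Suppose we want the set $\pi^*$ of all zeros of a map $g$ with $q$ variables and $q$ components, and can observe only a sample average $G_m$ of $m$ noisy copies of $g$. The method of random restarts (MRR) runs a local solver on $G_m$ from $r$ starting points and reports the zeros that it reaches.

Pasupathy (2019) analyzes MRR for a fixed $g$. Under regularity conditions, he shows that $r$ of order $\log m$ gives the expected Hausdorff error its canonical order $m^{-1/2}$. The constant in this rule depends on $\rho_*$, the probability of starting in the smallest attraction region. He observes that the rule appears not to involve the dimension, and suggests tilting the starting distribution to increase $\rho_*$.

A user must choose $r$ without knowing $\rho_*$, and some instances have a very small $\rho_*$. This leads to two questions.

- If the error is averaged over smooth instances, how must $r$ grow with $m$?
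- How does the answer depend on the dimension, the starting design, and the solver?

We answer these questions for the Newton flow, the small-step limit of damped Newton iterations (Deuflhard 2004). This flow also underlies the global methods of Branin (1972) and Smale (1976).

Most quantitative results on restarting Newton-type methods concern complex polynomials. Friedman (1990) estimates the probability that the region of fast convergence of a random polynomial is small. Hubbard et al. (2001) and Bollobás et al. (2013) construct small starting sets that find all roots. Beltrán and Pardo (2011) give a homotopy under which all zeros of a complex system are equally likely.

Over the reals, Griewank (1980) studies convergence near singular zeros, and Jaiswal and Larson (2021) prove asymptotic identification of all separated minima of a noisy function. The standard condition-number argument (see Bürgisser and Cucker 2013) inscribes a ball in each attraction region. In our setting it bounds the probability of a missed zero by $O(r^{-2/q})$. We know of no earlier sharp rate. The idea that a power law is decided by a competition between singularities is borrowed from Berry's (1977) work on random waves.

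### 1.1 Contributions

All results concern the Gaussian model $A_1$ of Section 2, with $q$ fixed. Put

$$\kappa=\min\Big\{\frac{q+9}{3q-1},\frac6q\Big\},\qquad \gamma=\min\Big\{\frac{q+11}{3q-1},\frac7q\Big\}.$$

(i) For the Newton flow, $\Pr\{\rho_*\le\varepsilon\}$ has exact order $\varepsilon^\kappa$, and $r$ uniform restarts miss a zero with probability of exact order $r^{-\kappa}$ (Proposition 5). The lower bound on the miss probability holds for every design independent of the instance and the noise.

(ii) With uniform restarts, the expected matching distance to $\pi^*$ has exact order $m^{-1/2}+r^{-\kappa}$. The expected Hausdorff distance lies between constant multiples of $m^{-1/2}+r^{-\gamma}$ and $m^{-1/2}+r^{-\kappa}$ (Proposition 6). In both metrics, the canonical rate requires a power of $m$ restarts, with an exponent that grows linearly in $q$.

(iii) This growth is caused by the solver. A flow that solves one equation at a time misses a zero with probability $O(1/r)$ in every fixed dimension (Proposition 7).

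### 1.2 Organization

Section 2 describes the model and determines the sampling error. Section 3 analyzes attraction regions and derives the trade-off. Section 4 lists what remains open.

## 2 PRELIMINARIES

To avoid boundary effects we work on the flat torus $\mathcal D=\mathbb R^q/\mathbb Z^q$. A *standard field* is a random function

$$\sum_{\omega\in\mathbb Z^q}\chi_\omega\big(\xi_\omega\cos(2\pi\omega\cdot x)+\xi'_\omega\sin(2\pi\omega\cdot x)\big),$$

where the $\xi_\omega,\xi'_\omega$ are independent standard normal vectors in $\mathbb R^q$. The weights satisfy $\chi_\omega>0$ and $\sum\chi_\omega(1+|\omega|)^4<\infty$. We use the following assumptions.

- $A_1$. The instance $g$ is a standard field, and $G_m=g+m^{-1}\sum_{i\le m}N_i$. The $N_i$ are iid standard fields, independent of $g$ and possibly with other weights.
- $A_2$. The starting points have an arbitrary joint law and are independent of $g$ and the $N_i$.
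- $A_2'$. In addition, the starting points are iid and uniform on $\mathcal D$.

Assumption $A_1$ is in force throughout.

**MRR with the Newton flow:**

1. Form $G_m$ and draw $r$ starting points.
2. From each point, follow $\dot x=-DG_m(x)^{-1}G_m(x)$.
3. Discard any run that does not converge to a zero through points where $DG_m$ is invertible.
4. Report the set $\hat\Pi_{m,r}$ of limits of the remaining runs.

Because runs can fail, the attraction regions need not cover $\mathcal D$, unlike those in Pasupathy (2019).

### 2.1 Notation and Terminology

Constants $c,C>0$ may change from line to line. They depend only on $q$ and the weights, and $\asymp$ denotes two-sided bounds with such constants. We write $\|f\|_n$ for the largest supremum of the operator norms of $f,Df,\dots,D^nf$.

The pair $(g,G_m)$ has the law of $(g,G)$, where $G=g+\delta N$, $\delta=m^{-1/2}$, and $N$ is a single noise field. We use this representation and also allow $\delta=0$. Let $K$ be the least power of two that is at least $1+\|g\|_4+\|N\|_4$, so that $\|G/K\|_4\le1$.

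The zero set of $G$ is $\Pi_m^*$. Since the constant Fourier coefficient has a density, Sard's theorem shows that almost surely all zeros are regular, and hence finite in number. We write $J(x)=(A,B,T)$ for the first three derivatives of $G$ at $x$. For a square matrix $A$, fix measurably a singular value decomposition $Av_i=\sigma_iu_i$ with $\sigma_1\le\dots\le\sigma_q$.

Along the Newton flow, $G$ is multiplied by $e^{-\tau}$ in time $\tau$. Thus $x_0$ is in the *attraction region* of a zero $x^*$ exactly when some continuous path satisfies

$$x(0)=x^*,\quad x(1)=x_0,\quad G(x(s))=sG(x_0),\quad \det DG(x(s))\ne0\qquad(0\le s\le1).\tag{1}$$

Condition (1) is invariant under smooth changes of the variables and invertible linear changes of the equations. Let $\rho(x^*)$ be the volume of the attraction region. Let $\rho_*$ be the smallest such volume, with $\rho_*=1$ if there are no zeros.

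Let $\Delta$ be the diameter of $\mathcal D$. The *matching distance* $\mathbb M$ between two finite sets of equal size is the minimum, over bijections between them, of the largest displacement. For sets of unequal size it is $\Delta$. The Hausdorff distance is $\mathbb H$, with $\mathbb H(\emptyset,S)=\Delta$ for $S\neq\emptyset$. Both are metrics, and $\mathbb H\le\mathbb M$.

### 2.2 Counting Zeros and the Sampling Error

We use the Kac–Rice formula (Azaïs and Wschebor 2009) in the following form. For measurable $\Psi\ge0$,

$$\mathrm E\sum_{x\in\Pi_m^*}\Psi(x,J(x),K)=p(0)\int_{\mathcal D}\mathrm E\big[\Psi(x,J(0),K)\,|\det DG(0)|\ \big|\ G(0)=0\big]\,dx,\tag{2}$$

where $p$ is the density of $G(0)$. To obtain (2), condition on everything except the constant coefficient of $g$, apply the area formula, and use stationarity.

**Proposition 1** The following hold uniformly in $\delta\in[0,1]$.

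(i) For measurable $\Phi\ge0$,

$$\mathrm E\sum_{x\in\Pi_m^*}\Phi\big(DG(x)/K,\,D^2G(x)/K\big)\le C\int_{\|A\|,\|B\|\le1}\Phi(A,B)\,|\det A|\,dA\,dB.$$

(ii) For every $L$ there are $K_0,c_L>0$ with the following property. If $\mathcal J$ is a measurable set of jets of norm at most $L$, then

$$\mathrm E\big[\mathbf 1\{K\le K_0\}\,\#\{x\in\Pi_m^*:J(x)\in\mathcal J\}\big]\ge c_L\int_{\mathcal J}|\det A|\,dJ.$$

*Proof.* All weights are positive, and no nonzero polynomial vanishes on $\mathbb Z^q$. Hence $(G(0),J(0))$ is a nondegenerate Gaussian vector. Its covariance lies between those for $\delta=0$ and $\delta=1$. Its density at $(0,J)$ is therefore at most $Ce^{-c\|J\|^2}$, and is bounded below on bounded sets.

By Gaussian regression, given $(G(0),J(0))=(0,J)$, the pair $(g,N)$ is the sum of a deterministic term and a Gaussian remainder whose law does not depend on $J$. The first term has $C^4$ norm at most $C\|J\|$. Each moment of the $C^4$ norm of the remainder is bounded uniformly in $\delta$. Consequently

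$$\Pr\{K\ge u\mid G(0)=0,\ J(0)=J\}\le C_n(1+\|J\|)^nu^{-n}\quad\text{for every }n.$$

Assertion (ii) now follows from (2).

For (i), the same bound shows that on $\{K=2^j\}$ the conditional subdensity of $(A,B)$ is at most $C_n2^{-jn}$. Rescaling $(A,B)$ by $2^{-j}$ costs a fixed power of $2^j$. Take $n$ large and sum over $j$. □

Under Lebesgue measure on square matrices, the singular values have density proportional to $\prod_{i<j}(\sigma_j^2-\sigma_i^2)$ (see Edelman 1988). Under $|\det A|\,dA$ on $\{\|A\|\le1\}$, it follows that

$$\sigma_1\text{ has density at most }C\sigma_1,\qquad(\sigma_1,\sigma_2)\text{ has density at most }C\sigma_1\sigma_2^3.\tag{3}$$

**Proposition 2** We have $\mathrm E[\mathbb M(\Pi_m^*,\pi^*)]\le Cm^{-1/2}$. Every random subset $S$ of $\Pi_m^*$ satisfies $\mathrm E[\mathbb H(S,\pi^*)]\ge cm^{-1/2}$.

*Proof.* Let $f,\tilde f$ be $g/K$ and $G/K$, in either order, so that $\|f-\tilde f\|_1\le\delta$. Call a zero $x$ of $f$ *stable* if $\sigma=\sigma_1(Df(x))$ satisfies $\sigma^2\ge8\delta$.

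For a stable $x$, we have $\|D\tilde f-Df(x)\|\le\sigma/2$ on the ball of radius $\sigma/4$ about $x$. The contraction principle gives a zero of $\tilde f$ within distance $2\delta/\sigma\le\sigma/4$ of $x$. These balls are disjoint, because Taylor's theorem shows that $f$ has no other zero within distance $\sigma$ of $x$.

If all zeros of both maps are stable, we obtain injections in both directions, and these are then bijections. Hence $\mathbb M(\Pi_m^*,\pi^*)$ is at most the sum of $2\delta/\sigma+\Delta\mathbf 1\{\sigma^2<8\delta\}$ over the zeros of both maps. By Proposition 1(i) and (3), this sum has expectation at most $C\delta$.

For the second assertion, let $x\in\pi^*$. Then $|G(x)|=\delta|N(x)|$, and $G$ is $K$-Lipschitz. So, whether or not $S$ is empty,

$$\mathbb H(S,\pi^*)\ge\delta\max_{x\in\pi^*}\frac{|N(x)|}{2K},$$

where an empty maximum is zero. The coefficient of $\delta$ does not depend on $m$, and it is positive with positive probability. □

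## 3 ATTRACTION REGIONS AND THE NUMBER OF RESTARTS

### 3.1 How Small Can an Attraction Region Be?

Let $x^*$ be a regular zero of a map $f$ with $\|f\|_3\le1$, and put $A=Df(x^*)$ and $B=D^2f(x^*)$. Define

$$t=\sigma_2,\qquad a=\sigma_1/t,\qquad b=u_1\cdot B[v_1,v_1],\qquad \ell=\big(u_1\cdot B[v_1,v_j]\big)_{j\ge2},$$

and set $w=\max(\sqrt a,|b|)$ and $\lambda=|\ell|$. When $q=1$, take $t=1$ and $\lambda=0$. The numbers $t,w,\lambda$ all lie in $[0,1]$.

**Proposition 3** The attraction region of $x^*$ has volume at least $c\,t^q\,w\,\max(\sqrt w,\lambda)^{3(q-1)}$.

*Proof.* We first reduce to one equation. Let $U,V$ have columns $u_i,v_i$, and set

$$\psi(\zeta)=t^{-1}\operatorname{diag}(t,\sigma_2,\dots,\sigma_q)^{-1}U^\top f(x^*+tV\zeta).$$

Then $D\psi(0)=\operatorname{diag}(a,1,\dots,1)$, and the second and third derivatives of $\psi$ have norm at most one. By the inverse function theorem, $x=\zeta_1$ and $y=(\psi_2,\dots,\psi_q)$ are coordinates on a patch $|x|,|y|\le c_0$, with uniform $C^3$ bounds. Volumes in these coordinates are multiplied by a factor $\asymp t^q$ when we return to $\mathcal D$.

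In the new coordinates, $\psi=(\phi(x,y),y)$. Since $D\psi_1(0)=(a,0)$ and the first coordinate is unchanged, $\phi$ and $\psi_1$ have the same first and second derivatives at zero. So, for a constant $C_0\ge1$,

$$|\phi(0,y)|\le C_0|y|^2,\qquad|\phi_x(x,y)-a-bx-\ell\cdot y|\le C_0(x^2+|y|^2).\tag{4}$$

Replacing $\phi(x,y)$ by $-\phi(-x,y)$ if necessary, assume $b\ge0$. Fix $\eta=\min\{c_0/2,\,1/(4C_0)\}$. Whichever term attains the maximum defining $w$, we have

$$4C_0x^2\le wx\le a+bx\qquad(0\le x\le\eta w).\tag{5}$$

We construct paths (1) by barriers. Fix $y$. Suppose that $I_s=[x_-(s),x_+(s)]$ varies continuously with $s\in[0,1]$, that $0\in I_0$, and that $\phi_x(\cdot,sy)>0$ on $I_s$. Suppose also that

$$\phi(x_-(s),sy)\le su\le\phi(x_+(s),sy)\tag{6}$$

for all $s$ and all $u$ in an interval $\mathcal U$. The unique solution $x(s)\in I_s$ of $\phi(x,sy)=su$ is then continuous, with $x(0)=0$. Thus $(x(1),y)$ lies in the attraction region. As $u$ varies, $x(1)$ covers a length of at least $|\mathcal U|/\max_{I_1}\phi_x(\cdot,y)$.

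It remains to make this length at least $cw$ for a set of $y$ of volume at least $c\max(\sqrt w,\lambda)^{3(q-1)}$. Write $n=|y|$. In each case below, $\theta>0$ is a sufficiently small constant, which also keeps all points inside the patch.

*Case 1: $\lambda^2\ge32C_0w$.* Take all $y$ with $\ell\cdot y\ge\lambda n/2$ and $\theta\lambda^3/2\le n\le\theta\lambda^3$. These form a set of volume at least $c\lambda^{3(q-1)}$. Put

$$e=4C_0sn/\lambda,\qquad I_s=[-e,\ \eta w+e].$$

Write $x\in I_s$ as $x'+x''$, with $0\le x'\le\eta w$ and $|x''|\le e$. By (4) and (5),

$$\phi_x(x,sy)\ge\frac a2+\frac{s\lambda n}2-we-2C_0e^2-C_0s^2n^2\ge\frac a2+\frac{s\lambda n}4.$$

The last step uses $we\le s\lambda n/8$ and $2C_0e^2+C_0s^2n^2\le33C_0^3\theta s\lambda n$. Since $e\,s\lambda n/4=C_0s^2n^2$, integration from $x=0$ gives

$$\phi(-e,sy)\le0,\qquad\phi(\eta w+e,sy)\ge s\eta w\lambda n/4.$$

So (6) holds with $\mathcal U=[0,\eta w\lambda n/4]$. On $I_1$ we have $|x|\le C\lambda^2$, and hence $\phi_x\le C\lambda^4\le C\lambda n$. The length covered is at least $cw$.

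*Case 2: $\lambda^2<32C_0w$.* Take all $y$ with $\ell\cdot y\ge0$ and $C_0n^2\le\theta w^3/4$. These form a set of volume at least $cw^{3(q-1)/2}$, which suffices because $\lambda\le C\sqrt w$. Put $I_s=[\theta sw,\eta w]$. For $0\le x\le\eta w$, (4) and (5) give

$$\frac a4+\frac{wx}4-\frac{\theta sw^3}4\le\phi_x(x,sy)\le C_1w^2,$$

where $C_1$ does not depend on $\theta\le1$. In particular, $\phi_x>0$ on $I_s$. Integration gives

$$\phi(\theta sw,sy)\le(C_1+1)\theta sw^3,\qquad\phi(\eta w,sy)\ge(\eta^2/8-\theta/2)w^3.$$

Choose $\theta$ so that $(C_1+1)\theta\le\eta^2/32$. Then (6) holds with $\mathcal U=[\eta^2w^3/32,\ \eta^2w^3/16]$, and the length covered is again at least $cw$. □

Proposition 3 suggests two ways for a region to be small. Either $w$ is small and $\lambda$ is at most of order $\sqrt w$, which describes a degenerate cusp, or $t$ is small, which describes a point of corank two. We now show that both occur. Put

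$$(p_1,\nu_1)=\Big(\frac{q+9}2,\frac{3q-1}2\Big),\qquad(p_2,\nu_2)=(6,q).$$

Then $\kappa=\min p_k/\nu_k$ and $\gamma=\min(p_k+1)/\nu_k$, where $k$ ranges over $1\le k\le\min(2,q)$.

**Proposition 4** Let $1\le k\le\min(2,q)$. There is $h_0>0$, independent of $m$, with the following property. For each $0<h\le h_0$, one can mark zeros $x$ of $G$, by a rule involving only $J(x)$ and $K$, so that:

(i) the expected number of marked zeros is at least $ch^{p_k}$;

(ii) the attraction region of a marked zero $x$ lies in $x+S$, where $S$ depends only on $h$ and $J(x)$ and has volume at most $Ch^{\nu_k}$;

(iii) no other zero lies within distance $h/2$ of a marked zero, and there are at most $C$ marked zeros.

*Proof.* Put $d=4-k$ and

$$P_1(Z)=Z-Z^3\quad(Z\in\mathbb R),\qquad P_2(Z)=2Z+\bar Z^2\quad(Z\in\mathbb C=\mathbb R^2).$$

At a zero $x$, write $G(x+\cdot)$ in the singular bases of $A$ as $(f_I,f_{II})(z,y)$. Here $z$ and $f_I$ comprise the first $k$ coordinates. Let $e_1$ be the first unit vector, and let $\eta$ be a new small constant. Mark $x$ if $K\le K_0$ and the following conditions hold.

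- The values $\sigma_1,\dots,\sigma_k$ lie in $[kh^{d-1},(1+\eta)kh^{d-1}]$, and the remaining singular values lie in $[1,2]$.
- If $k=1$, the Taylor coefficients of $z^2$ and $zy_j$ in $f_I$ have absolute values at most $\eta h$ and $\eta\sqrt h$, respectively. The coefficients of $z^3$ and $y_iy_j$ are within $\eta$ of those of $-z^3+|y|^2$.
- If $k=2$, all quadratic coefficients of $f_I$ are within $\eta$ of those of $\bar z^2+|y|^2e_1$.
- All other Taylor coefficients of orders two and three lie in $[-1,1]$.

These jets are bounded independently of $h$ and $\eta\le1$, and we take $K_0$ from Proposition 1(ii).

For $k=1$, the singular values contribute order $h^4$ to $\int|\det A|\,dJ$, and the other restrictions contribute order $h\cdot h^{(q-1)/2}$. For $k=2$, the integral has order $h^6$, by the singular value density. This proves (i).

For (ii), let $\Sigma=\operatorname{diag}(\sigma_{k+1},\dots,\sigma_q)$, and define

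$$F(Z,Y)=\big(h^{-d}f_I,\ h^{-d/2}\Sigma^{-1}f_{II}\big)(hZ,h^{d/2}Y),\qquad H(Z,Y)=\big(P_k(Z)+|Y|^2e_1,\ Y\big).$$

On $\Omega=\{|Z|\le2,\ |Y|\le10\}$, Taylor's theorem bounds the $C^1$ norm of $F-H$ by $C\eta+C\sqrt h$. Choose $\eta$ and $h_0$ so small that

$$|F-H|\le1/10,\qquad|\det DF-\det DH|\le1/2\qquad\text{on }\Omega.$$

Suppose that a path (1) for $F$, starting at the origin, first meets $\partial\Omega$ at a point $\omega_1$. The determinant $\det DH$ equals $1-3Z^2$ or $4-4|Z|^2$. It is at least $1$ at the origin and at most $-11$ where $|Z|=2$. Since $\det DF$ keeps its sign along the path, $\omega_1$ must have $|Y|=10$. This is already a contradiction if $q=k$.

Otherwise, let $\omega_2\in\Omega$ be the point of the path at half the parameter value, so that $F(\omega_2)=F(\omega_1)/2$. The last $q-k$ components show that $\omega_2$ has $|Y|\le5.2$. Since $|P_k|\le8$ on $\Omega$, the first component gives

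$$F_1(\omega_2)\le8+5.2^2+0.1<36,\qquad F_1(\omega_1)/2\ge(100-8-0.1)/2>45.$$

This is impossible. The attraction region therefore lies in $\{|z|\le2h,\ |y|\le10h^{d/2}\}$, which proves (ii).

For (iii), consider another zero $(z,y)$ within a small constant distance $c_1$ of $x$. The equation $f_{II}=0$ gives $|y|\le C|z|^2$, and in particular $z\ne0$. Substituting in $f_I$ gives

$$|f_I(z,y)-h^dP_k(z/h)|\le C(\eta+\sqrt h+|z|)\,(h^{d-1}|z|+|z|^d).$$

On the other hand, if $|z|\le h/2$ or $|z|\ge3h$, then

$$|h^dP_k(z/h)|\ge\tfrac14(h^{d-1}|z|+|z|^d).$$

For small $\eta,h_0,c_1$, every other zero within distance $c_1$ of $x$ is thus at a distance between $h/2$ and $4h$. Marked zeros are consequently $h/2$-separated. By packing, any set of diameter $c_1$ contains a bounded number of them, and a bounded number of such sets cover $\mathcal D$. □

The term $|Y|^2$ in $H$ is what brings in the dimension. It bends the sheet containing the zero away from the straight rays that the Newton flow must follow in the space of residuals. The attraction region is then short even in directions where the Jacobian is well conditioned.

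### 3.2 The Trade-off with Sample Size

**Proposition 5** The following hold uniformly in $m,r\ge1$.

(i) $\Pr\{\rho_*\le\varepsilon\}\asymp\varepsilon^\kappa$ for $0<\varepsilon<1$.

(ii) Under $A_2$,

$$\Pr\{\hat\Pi_{m,r}\ne\Pi_m^*\}\ge cr^{-\kappa},\qquad\mathrm E[\mathbb H(\hat\Pi_{m,r},\Pi_m^*)]\ge cr^{-\gamma}.$$

(iii) Under $A_2'$, $\Pr\{\hat\Pi_{m,r}\ne\Pi_m^*\}\asymp r^{-\kappa}$.

*Proof.* For the upper bounds, we show that

$$\mathrm E\,\#\{x\in\Pi_m^*:\rho(x)\le\varepsilon\}\le C\varepsilon^\kappa\qquad(\varepsilon>0).\tag{7}$$

Apply Proposition 3 to $G/K$ and use Proposition 1(i). Given $A$, the quantities $b$ and $\ell$ are linear coordinates of $B$. By (3), the measure $|\det A|\,dA\,dB$ therefore induces a measure bounded by

$$C\,t^5\,dt\cdot a\,da\,db\,d\ell.$$

The factors involving $t$ and $\ell$ are absent when $q=1$. Under $a\,da\,db\,d\ell$, the set $\{w\le W,\ \lambda\le\Lambda\}$ has measure at most $CW^5\Lambda^{q-1}$.

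Put $\alpha=p_1/\nu_1$ and $v=w\max(\sqrt w,\lambda)^{3(q-1)}$. For $j\ge0$, consider the class on which $2^j\le\max(1,\lambda/\sqrt w)<2^{j+1}$. On this class, $v\le u$ implies

$$w\le W_j:=\big(u\,2^{-3(q-1)j}\big)^{1/\nu_1},\qquad\lambda\le2^{j+1}\sqrt{W_j}.$$

The part of the class with $v\le u$ therefore has measure at most

$$C2^{(q-1)j}W_j^{p_1}=Cu^\alpha\,2^{(q-1)(1-3\alpha)j}.$$

For $q\ge2$ these bounds are summable because $\alpha>1/3$. For $q=1$ only $j=0$ occurs. Thus $\{v\le u\}$ has measure at most $C\min(1,u^\alpha)$, which proves (7) when $q=1$. For $q\ge2$, the left side of (7) is at most

$$C\int_0^1t^5\min\{1,(\varepsilon/t^q)^\alpha\}\,dt\le C\varepsilon^{\min(\alpha,\,6/q)}.$$

No logarithm appears, since $q\alpha=6$ would require $q^2-9q+6=0$, which has no integer root.

This proves (7), and with it the upper bound in (i). Under $A_2'$, it also gives

$$\Pr\{\hat\Pi_{m,r}\ne\Pi_m^*\}\le\mathrm E\sum_{x\in\Pi_m^*}e^{-r\rho(x)}\le C\int_0^\infty re^{-r\varepsilon}\varepsilon^\kappa\,d\varepsilon\le Cr^{-\kappa}.$$

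For the lower bounds, fix $k$ in Proposition 4. The number of marked zeros is bounded, so one exists with probability at least $ch^{p_k}$. Taking $h=c\varepsilon^{1/\nu_k}$ and choosing the better $k$ proves (i).

Next take $h=cr^{-1/\nu_k}$, with $c$ so small that $r\operatorname{vol}(S)\le1/2$. Condition on the starting points. For each fixed jet, the locations $x$ for which $x+S$ contains no starting point have volume at least $1/2$. By (2), the expected number of marked zeros that are missed is at least $ch^{p_k}$.

Since this number is bounded, some marked zero is missed with probability at least $ch^{p_k}$. On that event, $\mathbb H(\hat\Pi_{m,r},\Pi_m^*)\ge h/2$. Choosing the better $k$ for each bound proves (ii), and (iii) follows. □

The degenerate cusp determines $\kappa$ for $q\le8$, and the corank-two point determines it for $q\ge9$. Assertion (ii) covers tilted distributions, grids and low-discrepancy sequences. A design can improve the exponent only by using information about the problem at hand.

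**Proposition 6** Under $A_2'$, uniformly in $m,r\ge1$,

$$\mathrm E[\mathbb M(\hat\Pi_{m,r},\pi^*)]\asymp m^{-1/2}+r^{-\kappa},$$

$$c\,(m^{-1/2}+r^{-\gamma})\le\mathrm E[\mathbb H(\hat\Pi_{m,r},\pi^*)]\le C\,(m^{-1/2}+r^{-\kappa}).$$

Both lower bounds hold under $A_2$ alone.

*Proof.* We have $\mathbb M(\hat\Pi_{m,r},\Pi_m^*)=\Delta\mathbf 1\{\hat\Pi_{m,r}\ne\Pi_m^*\}$. The upper bounds follow from the triangle inequality, Propositions 2 and 5(iii), and $\mathbb H\le\mathbb M$.

By the triangle inequality and Propositions 2 and 5(ii), the two expectations are at least $cr^{-\kappa}-Cm^{-1/2}$ and $cr^{-\gamma}-Cm^{-1/2}$, respectively. By Proposition 2, each is also at least $cm^{-1/2}$. A suitable convex combination of the two bounds gives the result in each case. □

Order $m^{1/(2\kappa)}$ restarts are thus necessary and sufficient for the canonical rate in matching distance.

| $q$ | 1 | 2 | 3 | 5 | 8 | $q\ge9$ |
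|---|---|---|---|---|---|---|
| $\kappa$ | $5$ | $11/5$ | $3/2$ | $1$ | $17/23$ | $6/q$ |
| restarts | $m^{1/10}$ | $m^{5/22}$ | $m^{1/3}$ | $m^{1/2}$ | $m^{23/34}$ | $m^{q/12}$ |

Under a budget $mr\le W$, the best expected matching error has order $W^{-\kappa/(2\kappa+1)}$. This equals $W^{-6/(q+12)}$ for $q\ge9$.

In Hausdorff distance, the canonical rate requires at least order $m^{1/(2\gamma)}$ restarts, which is $m^{q/14}$ for $q\ge10$. Taking $r=O(\log m)$ leaves an expected Hausdorff error of at least $c(\log m)^{-\gamma}$. This does not conflict with the logarithmic rule for a fixed $g$, because the instances that dominate the average change as $r$ grows.

### 3.3 Solving One Equation at a Time

Write $f_{[j]}$ for the first $j$ components of a map $f$, and $^+$ for the Moore–Penrose inverse. The *sequential solver* runs $q$ stages. Stage $j$ follows

$$\dot x=-DG_{[j]}(x)^+\,G_{[j]}(x)$$

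to its limit, and fails unless it converges through points of full rank. The flow multiplies $G_{[j]}$ by $e^{-\tau}$, so equations that are already solved stay solved. This is a continuous relative of the methods of Brown (1969) and Brent (1973).

**Proposition 7** Under $A_2'$, MRR with the sequential solver satisfies

$$\Pr\{\hat\Pi_{m,r}\ne\Pi_m^*\}\le C/r,\qquad\mathrm E[\mathbb M(\hat\Pi_{m,r},\pi^*)]\le C(m^{-1/2}+r^{-1}).$$

*Proof.* Let $f=G/K$, and place a zero at the origin. Let $A_{[j]}=Df_{[j]}(0)$ have smallest singular value $s_j$, and put $s_0=1$, so that $s_0\ge s_1\ge\dots\ge s_q$. Put $\theta_j=3^{-j}/10$, and let $\mathcal H^n$ denote Hausdorff measure.

By downward induction on $j$, we construct compact sets $E_j\subset\{f_{[j]}=0,\ |x|\le\theta_js_j\}$ from which the remaining stages lead to the origin, and which satisfy

$$\mathcal H^{q-j}(E_j)\ge c\prod_{i>j}s_i.$$

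Start with $E_q=\{0\}$. Given $E_j$, define

$$\psi(\zeta)=s_j^{-1}(A_{[j]}A_{[j]}^\top)^{-1/2}f_{[j]}(s_j\zeta).$$

This change only rescales the flow of stage $j$. The rows of $D\psi(0)$ are orthonormal, and $\|D^2\psi\|\le1$. On $|\zeta|\le1/2$, the singular values of $D\psi$ therefore lie in $[1/2,3/2]$.

For $|\zeta|\le1/10$, the endpoint $R(\zeta)$ of stage $j$ is the time-one value of

$$\omega'=-D\psi(\omega)^+\psi(\zeta),\qquad\omega(0)=\zeta.$$

This solution stays in $|\omega|\le2/5$. By Gronwall's inequality, $R$ has a bounded Lipschitz constant.

Let $e$ be the unit vector in the direction $(A_{[j]}A_{[j]}^\top)^{-1/2}e_j$. From each $\zeta_0\in E_j/s_j$, follow $\omega'=D\psi(\omega)^+e$ for time $\theta_j$. The resulting arc has length at least $2\theta_j/3$, stays in $|\omega|\le3\theta_j$, and is mapped to $\zeta_0$ by $R$. Along the arc, $\psi$ is a multiple of $e$, so the first $j-1$ equations hold.

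Let $E$ be the union of these arcs, and put $E_{j-1}=s_jE$. Eilenberg's inequality (Federer 1969, Theorem 2.10.25) states that

$$\int^*\mathcal H^1(E\cap R^{-1}(\zeta_0))\,d\mathcal H^{q-j}(\zeta_0)\le C\operatorname{Lip}(R)^{q-j}\,\mathcal H^{q-j+1}(E).$$

It gives $\mathcal H^{q-j+1}(E_{j-1})\ge cs_j\mathcal H^{q-j}(E_j)$, which completes the induction. The attraction region for this solver thus has volume $\rho\ge c\prod_js_j$.

Let $d_i$ be the distance of row $i$ of $A=Df(0)$ from the span of the earlier rows. Then $|\det A|=\prod d_i$. Also $s_j\ge d_1\cdots d_j$, because $\|A\|\le1$. Proposition 1(i) gives

$$\mathrm E\sum_{x\in\Pi_m^*}\frac1{\rho(x)}\le C\int_{\|A\|\le1}\prod_{i=1}^qd_i^{-(q-i)}\,dA.$$

Given the earlier rows, $d_i$ is the length of a $(q-i+1)$-dimensional component of row $i$. Integrating from the last row to the first shows that the integral is finite. Since $(1-\rho)^r\le1/(r\rho)$, the first assertion follows. Proposition 2 then gives the second. □

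The sequential solver therefore has a strictly better restart exponent than the Newton flow in matching distance when $q\ge6$, and in Hausdorff distance when $q\ge7$.

## 4 SUMMARY AND CONCLUDING REMARKS

When the error of MRR is averaged over smooth Gaussian instances, the number of Newton restarts must grow as a power of the sample size. For complete identification of the solutions, and for the matching distance, we determined that power in every dimension. It grows linearly with the dimension, and no design fixed in advance lowers it. Changing the solver removes this growth.

Three questions are left open.

(i) We have not determined the exact Hausdorff exponent. Proposition 6 places it in $[\kappa,\gamma]$, and $\gamma/\kappa\le6/5$. We conjecture that it equals $\gamma$. A proof would have to show that a missed zero usually has a close neighbor that is found.

(ii) The results concern continuous flows. Discrete Newton steps can jump across the singular set, and continuation methods can pass through turning points. Their exponents may differ.

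(iii) We do not claim that the exponent in Proposition 7 is sharp, and we have not tracked the dependence of any constant on $q$. It would be useful to know the best exponent attainable by a solver that uses only local derivative information.
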